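# Tight size bounds for generalized copositive representations of bounded QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a cone $\mathcal K$ must be if the lifted convex hull of every bounded quadratically constrained quadratic program (QCQP) with $n$ variables and $r$ constraints is to be a projected slice of the completely positive matrices over $\mathbb R^N_+\times\mathcal K$, with $N$ unrestricted. Among semialgebraic, or more generally o-minimal, cones that depend only on $n$ and $r$, the least dimension is $\frac12nr+O(n+r^2)$. It is $\Theta(n\min\{n,r\})$ for $r\ge6$ and $n\ge18$. When $r\to\infty$ and $r/n\to0$, the optimum is attained asymptotically by second-order cones with half the total dimension used by Burer and Dong, and also by one semidefinite cone of order $(1+o(1))\sqrt{nr}$ in place of their $n+1$.

*Keywords:* Copositive programming; Quadratically constrained quadratic programs; Conic lifts; Lower bounds

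## 1. Introduction

Let

$$F:=\{x\in\mathbb R^n\mid \langle x,Q^jx\rangle+2\langle c^j,x\rangle\le\chi^j\ \ (j=1,\dots,r)\}\tag{1}$$

be the feasible region of a QCQP, assumed nonempty and bounded. Minimizing a quadratic function over $F$ amounts to minimizing a linear function over $\mathcal C'(F):=\operatorname{conv}\{(x,xx^T)\mid x\in F\}$.

Burer and Dong [6] described $\mathcal C'(F)$ using the generalized completely positive cone $\mathcal C(Y):=\operatorname{conv}\{zz^T\mid z\in Y\}$, where $Y$ is the product of an orthant and a cone $\mathcal K$. They gave two choices of $\mathcal K$. One is a product of second-order cones, of total dimension about $(r+1)n$ for generic data. The other is the semidefinite cone of order $n+1$. Later work removed the boundedness assumption [2] and found more convenient formulations for structured problems [10,14]. We know of no smaller choice of either kind for general QCQPs.

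It is natural to ask how far these sizes can be reduced, perhaps by a different kind of cone. Known lower bounds for conic lifts [1,11,16] concern polyhedral and semidefinite lifts, or cones with short chains of faces. Other results show that certain convex sets, including many cones $\mathcal C(Y)$, have no semidefinite lift [3,13,17]. None of these settles our question. Comparing dimensions shows only that $Y$ has dimension $\Omega(n)$, and this says nothing about $\mathcal K$ if the orthant is large.

In this paper, we allow an orthant of any size and let $\mathcal K$ be any *tame* cone, a class that includes all semialgebraic cones as well as exponential and power cones. Let $d(n,r)$ be the least dimension of a tame cone that represents every region (1). Let $p(n,r)$ be the least order of a semidefinite cone that does so. We prove that

$$d(n,r)=\tfrac12nr+O(n+r^2),$$

and that $p(n,r)\sim\sqrt{nr}$ when $r\to\infty$ and $r/n\to0$. In this range, the dimension of the first Burer–Dong cone can be halved, and no tame cone does asymptotically better. We also determine both quantities up to constant factors for all $r\ge6$ and $n\ge18$. In particular, their semidefinite order is optimal up to a constant factor once $r$ is proportional to $n$.

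The lower bound holds for almost every member of a family of convex regions, and it needs no constraint qualification. Its proof borrows from Scheiderer [17] the idea of expanding a smooth section of a lift at a generic point and testing it against translates of a nonnegative form. It also uses the duality behind the factorization theorem of [11], extremal matrices of Hildebrand [12], and parameter counting as in algebraic complexity [7]. The main new step is to extract from any representation a cubic form that depends on only $O(n\dim\mathcal K)$ parameters, however much facial reduction the representation requires.

### 1.1. Notation and terminology

We write $\mathcal S^p$ for the symmetric matrices of order $p$, $\mathcal S^p_+$ for the semidefinite cone, and $\mathrm{SOC}(k)$ for the second-order cone in $\mathbb R^k$. The dimension of $\mathcal S^p_+$ is $\binom{p+1}2$. For a quadratic polynomial $q$, let $\hat q$ be the affine function with $\hat q(x,xx^T)=q(x)$.

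If $Y\subseteq\mathbb R^e$ is a closed cone, not necessarily convex, then $\mathcal C(Y)$ is closed. Each of its elements is a sum of $\binom{e+1}2$ matrices $zz^T$ with $z\in Y$.

Let $\mathcal K\subseteq\mathbb R^d$ be a closed convex cone. A *$\mathcal K$-representation* of $F$ is an identity

$$\mathcal C'(F)=\pi\big(\mathcal C(\mathbb R^N_+\times\mathcal K)\cap\mathcal A\big),\tag{2}$$

where $\mathcal A$ is an affine subspace and $\pi$ is an affine map. The data $N$, $\mathcal A$ and $\pi$ may depend on $F$ in any way. As in [6], one representation serves all objective functions.

Fix an o-minimal structure on the real field [8,9], and call a set or map *tame* if it is definable in that structure. The reader may take this to mean semialgebraic. A larger structure contains the exponential and power cones [18]. None of our bounds depends on the choice.

### 1.2. Key results from the literature

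Like those of [6], our constructions rest on a theorem of Burer.

**Theorem 1** ([5, Theorem 3], in the form of [6, Theorem 1]). *Let $\mathcal M$ be a closed convex cone, and let $\mathcal L=\{z\in\mathcal M\mid Az=b\}$ be bounded. Let $q$ be a quadratic polynomial that is nonnegative on $\mathcal L$, and suppose $\mathcal Z=\{z\in\mathcal L\mid q(z)=0\}$ is nonempty. Then $\mathcal C'(\mathcal Z)$ consists of the pairs $(z,Z)$ with*

$$\begin{pmatrix}1&z^T\\z&Z\end{pmatrix}\in\mathcal C(\mathbb R_+\times\mathcal M),\qquad Az=b,\qquad (AZA^T)_{ii}=b_i^2\ \ \forall i,\qquad \hat q(z,Z)=0 .$$

So if $\mathcal M$ is the product of an orthant and $\mathcal K$, every affine image of $\mathcal Z$ has a $\mathcal K$-representation.

The lower bound uses four standard facts about tame sets [8,9].

* **(T1)** Anything defined from tame sets by a first-order formula is tame. A tame family of nonempty sets has a tame selection. A tame function of one variable has a limit in $[-\infty,\infty]$ at $+\infty$.
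* **(T2)** A tame set is a finite disjoint union of *cells*. Up to a permutation of coordinates, each is the graph of a tame $C^4$ map on an open set.
* **(T3)** Given finitely many tame maps on a nonempty open set $\Omega$ and a finite tame partition of $\Omega$, some piece contains an open box $B$ on which the maps are $C^4$. For maps and partitions on $\Omega\times(0,\infty)$, the same holds with a set $B\times(\omega_0,\infty)$.
* **(T4)** Tame maps, closures and finite unions do not increase dimension. The image of a cell under a tame $C^1$ map has dimension equal to the largest rank of the map. A tame set with empty interior is nowhere dense and has measure zero.

## 2. A smaller product of second-order cones

In this section, we make two constraints share the auxiliary variables that [6] spends on one. Choose integers $k,\ell$ with $k\ell\ge n$. Pad $x$ with zeros, split it into blocks $x_1,\dots,x_k\in\mathbb R^\ell$, and put $x_0:=x_1+\dots+x_k$.

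**Proposition 1.** *For any quadratic forms $P_1,P_2$ on $\mathbb R^{k\ell}$, there are linear maps $y_0,\dots,y_k:\mathbb R^{k\ell}\to\mathbb R^\ell$ such that*

$$P_1(x)=\sum_{i=0}^k\langle x_i,y_i(x)\rangle,\qquad P_2(x)=\sum_{i=0}^k i\,\langle x_i,y_i(x)\rangle .$$

**Proof.** The pairs of this form make up a linear space. Let $P$ be bilinear in $x_i$ and $x_j$, where $1\le i<j\le k$. Using $y_i$ gives $(P,iP)$, and using $y_j$ gives $(P,jP)$. Hence the space contains $(P,0)$ and $(0,P)$.

Now let $P=\langle x_i,Mx_i\rangle$. Using $y_i$ gives $(P,iP)$. Taking $y_0=Mx_i$ gives $(P,0)$, up to bilinear terms already obtained. □

Take $k=\ell=\lceil\sqrt n\rceil$, and consider the map

$$(y_0,\dots,y_k)\mapsto\sum_{i=0}^k\big(\|x_i+y_i(x)\|^2-\|x_i\|^2\big)\,(1,i)$$

from tuples of linear maps to pairs of quadratic forms. By Proposition 1, its derivative at zero is surjective. Its image therefore contains $\varepsilon(P_1,P_2)$ for small $\varepsilon>0$. Applying this to the constraints of (1) two at a time, we obtain

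$$\langle x,Q^jx\rangle=\sum_\nu\beta_{j\nu}\|B_\nu x\|^2\qquad(j=1,\dots,r).$$

Here there are $(\lceil r/2\rceil+1)(k+1)$ matrices $B_\nu$, each with $k$ rows, and the vectors $B_\nu x$ include $x_0,\dots,x_k$.

Choose $C\ge\max_{x\in F}\sum_\nu\|B_\nu x\|^2$. Let $\mathcal L$ consist of the points with components $s\in\mathbb R^{r+1}_+$ and

$$\Big(\tfrac{1+t_\nu}2,\ \tfrac{1-t_\nu}2,\ B_\nu x\Big)\in\mathrm{SOC}(k+2),\tag{3}$$

for some $x$ and $t$ such that

$$\sum_\nu t_\nu+s_0=C,\qquad \sum_\nu\beta_{j\nu}t_\nu+2\langle c^j,x\rangle+s_j=\chi^j\quad(j=1,\dots,r).$$

Both $x$ and $t$ are linear functions of the point, and (3) says that $t_\nu\ge\|B_\nu x\|^2$. So $\mathcal L$ is bounded, and $q:=\sum_\nu(t_\nu-\|B_\nu x\|^2)$ is nonnegative on it. The zeros of $q$ in $\mathcal L$ project onto $F$. Theorem 1 now gives our first bound.

**Theorem 2.** *Let $k=\lceil\sqrt n\rceil$. Every nonempty bounded region (1) has a $\mathcal K$-representation with $N=r+2$, where $\mathcal K$ is the product of $(\lceil r/2\rceil+1)(k+1)$ copies of $\mathrm{SOC}(k+2)$. The dimension of $\mathcal K$ is $\frac12nr+O(n+r\sqrt n)$.*

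## 3. A smaller semidefinite cone

Proposition 1 expresses all the constraints through inner products of the blocks $x_i$ with $\lceil r/2\rceil(k+1)$ vectors $y(x)\in\mathbb R^\ell$. We now store these vectors in the off-diagonal entries of one semidefinite matrix. Let $k=\lceil n/\ell\rceil$, and suppose that the integer $t\ge2$ satisfies

$$\binom t2\ell\ \ge\ \lceil r/2\rceil(k+1).\tag{4}$$

Define $T(x)\in\mathcal S^{t\ell}$ as a $t\times t$ array of $\ell\times\ell$ blocks, with every diagonal block equal to $I_\ell$. The blocks below the diagonal have the vectors $\varepsilon y(x)^T$ as rows, and unused rows are zero. There is enough room by (4). Choose $\varepsilon>0$ so small that $T(x)\succeq0$ on $F$.

Let $X$ be the $\ell\times k$ matrix with columns $x_1,\dots,x_k$, and let $E(x):=I_t\otimes X$. The blocks of $T(x)E(x)$ below the diagonal contain all the numbers $\varepsilon\langle y(x),x_i\rangle$ with $1\le i\le k$. Hence there are linear functions $L_j$ with

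$$L_j(T(x)E(x))=\langle x,Q^jx\rangle\qquad(j=1,\dots,r).$$

Let $\mathcal L$ consist of the pairs $(Z,s)\in\mathcal S_+^{t(\ell+k)}\times\mathbb R^{r+1}_+$ such that, for some $x$,

$$Z=\begin{pmatrix}T(x)&V\\V^T&W\end{pmatrix},\qquad V_{11}=X,\qquad \operatorname{trace}(W)+s_0=C,\qquad L_j(V)+2\langle c^j,x\rangle+s_j=\chi^j\ \ \forall j.$$

Here $V_{11}$ is the leading $\ell\times k$ block of $V$, which determines $x$, and $C:=t\max_{x\in F}\|x\|^2$. The trace of $Z$ is bounded, so $\mathcal L$ is bounded.

Put $M:=(E(x);-I)$. Only the diagonal blocks of $T(x)$ contribute to the trace of $E(x)^TT(x)E(x)$. Therefore

$$q:=\operatorname{trace}(M^TZM)=t\|x\|^2-2\langle V,E(x)\rangle+\operatorname{trace}(W)$$

is quadratic, and it is nonnegative on $\mathcal L$. If $q=0$, then $ZM=0$, so $V=T(x)E(x)$ and $x\in F$. Conversely, each $x\in F$ gives a zero of $q$ in $\mathcal L$, with $Z=(I\ \ E(x))^TT(x)(I\ \ E(x))$. Theorem 1 thus applies.

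**Theorem 3.** *For $1\le r\le n$, there is an integer $p\le(1+O(r^{-1/3}))\sqrt{nr}$ such that every nonempty bounded region (1) has an $\mathcal S^p_+$-representation with $N=r+2$.*

**Proof.** Take

$$t=\lceil r^{1/3}\rceil+1,\qquad \beta=\frac{r+1}{t(t-1)},\qquad \ell=\lceil\sqrt{\beta n}+2\beta\rceil .$$

Then $\ell^2\ge\beta(n+2\ell)$. Hence $\binom t2\ell\ge\frac{r+1}2(n/\ell+2)$, which implies (4). The order is

$$p=t(\ell+k)\le t\sqrt{\beta n}+t\big(\sqrt{n/\beta}+2\beta+2\big).$$

The first term is $(1+O(r^{-1/3}))\sqrt{nr}$. Since $\beta=\Theta(r^{1/3})$ and $r\le n$, the second is $O(r^{1/6}\sqrt n)$. □

## 4. Cubic forms attached to a representation

In this section, we fix a tame closed convex cone $\mathcal K\subseteq\mathbb R^d$ and an integer $m\ge1$. We construct a set $\Gamma$ of cubic forms on $\mathbb R^m$, of dimension at most $d(m+1)$, that constrains every $\mathcal K$-representation.

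Partition $\mathcal K$ into cells as in (T2). For a cell that is the graph of a map $\phi$ from an open subset of $\mathbb R^t$ to $\mathbb R^{d-t}$, consider the cubic forms

$$h\mapsto3\langle\Lambda h,\ D^2\phi(u)[Uh,Uh]\rangle+\langle\mu,\ D^3\phi(u)[Uh,Uh,Uh]\rangle .\tag{5}$$

Here $u$ lies in the domain of $\phi$, while $\mu\in\mathbb R^{d-t}$, $U\in\mathbb R^{t\times m}$ and $\Lambda\in\mathbb R^{(d-t)\times m}$ are arbitrary. These make $d(m+1)$ parameters in all.

Let $\Gamma_0$ be the closure of the set of forms (5), taken over all cells. Let $\Gamma$ be the closure of

$$\{P\mid \text{there is a }P'\text{ with }P+TP'\in\Gamma_0\text{ for all }T\ge1\}.$$

Both sets are tame and closed under multiplication by scalars.

**Proposition 2.** $\dim\Gamma\le d(m+1)$.

**Proof.** By (T4), $\dim\Gamma_0\le d(m+1)$. Partition the set of pairs $(P,P')$ in the definition of $\Gamma$ into cells. On each cell, the map $(P,P')\mapsto P+TP'$ has rank at most $\dim\Gamma_0$ for every $T\ge1$. The minors of its derivative are polynomials in $T$, so the same bound holds at $T=0$. Now apply (T4). □

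For a closed set $Y$ and $z\in Y$, let $N_Y(z)$ be the set of $\lambda$ for which some $c\ge0$ satisfies

$$\langle\lambda,\zeta-z\rangle+c\|\zeta-z\|^2\ge0\qquad\text{for all }\zeta\in Y.$$

This is the convex cone of inward proximal normals. Its elements are orthogonal to every differentiable curve in $Y$ passing through $z$. If a quadratic polynomial attains its minimum over $Y$ at $z$, then its gradient at $z$ lies in $N_Y(z)$.

For $C^2$ maps $z,\lambda$ on an open subset of $\mathbb R^m$, define the cubic form

$$\kappa_\xi(z,\lambda):h\mapsto\langle\dot\lambda,\ddot z\rangle-\langle\ddot\lambda,\dot z\rangle,$$

where dots denote derivatives at $\xi$ in the direction $h$. This is the cubic form familiar from the geometry of Lagrangian submanifolds. It is linear in $\lambda$, and

$$\kappa_\xi(z,Hz)=0\quad\text{for every constant symmetric matrix }H.\tag{6}$$

Call a closed tame set $Y$ *controlled* if $\kappa_\xi(z,\lambda)\in\Gamma_0$ at every $\xi$, whenever $z,\lambda$ are tame $C^2$ maps with $z\in Y$ and $\lambda\in N_Y(z)$ throughout their domain. By continuity, it is enough to check a dense set of points $\xi$.

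**Proposition 3.** *The cone $\mathbb R^N_+\times\mathcal K$ is controlled for every $N$.*

**Proof.** Write $z=(s,k)$ and $\lambda=(\sigma,\eta)$. By (T3), we may work on a box where the support of $s$ is constant and $k$ stays in one cell. For each $i$, either $s_i$ or $\sigma_i$ vanishes identically there. So the orthant contributes nothing to $\kappa$.

Write $k=(u,\phi(u))$. Since $\eta$ is orthogonal to the cell, $\eta=(-D\phi(u)^T\mu,\mu)$ for a $C^2$ map $\mu$. Differentiation gives

$$\begin{aligned}
\langle\dot\eta,\ddot k\rangle&=\langle\dot\mu,D^2\phi[\dot u,\dot u]\rangle-\langle\mu,D^2\phi[\dot u,\ddot u]\rangle,\\
\langle\ddot\eta,\dot k\rangle&=-2\langle\dot\mu,D^2\phi[\dot u,\dot u]\rangle-\langle\mu,D^2\phi[\dot u,\ddot u]\rangle-\langle\mu,D^3\phi[\dot u,\dot u,\dot u]\rangle .
\end{aligned}$$

The difference is (5), with $U=Du(\xi)$ and $\Lambda=D\mu(\xi)$. □

We next show that facial reduction preserves control. This requires differentiating a limit.

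**Proposition 4.** *Let $\Omega\subseteq\mathbb R^m$ be open and nonempty. Let $e$ be a tame vector-valued map on $\Omega\times(0,\infty)$ with $e(\xi,\omega)\to0$ as $\omega\to\infty$ for each $\xi$. Then there is an open box $B\subseteq\Omega$ such that $e$ is $C^2$ on some $B\times(\omega_0,\infty)$, and its first and second derivatives in $\xi$ tend to zero pointwise on $B$.*

**Proof.** By (T3), we may assume that $e$ is $C^4$. It suffices to treat one first partial derivative $\partial_ie$ of a scalar function, since we can then repeat the argument on smaller boxes.

Let $l(\xi):=\lim_{\omega\to\infty}\partial_ie(\xi,\omega)\in[-\infty,\infty]$. By (T1) and (T3), there is a box on which either $l=0$, or $\pm l>c$ for a fixed sign and a constant $c>0$. In the second case, (T3) gives a set $B\times(\omega_1,\infty)$ on which $\pm\partial_ie>c$. Take two points of $B$ that differ by $\delta>0$ in the $i$th coordinate only. The values of $e$ at these points differ by at least $c\delta$ for all $\omega>\omega_1$, which contradicts $e\to0$. □

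**Proposition 5.** *Let $Y$ be controlled, and let $H$ be symmetric with $\langle z,Hz\rangle\ge0$ on $Y$. Then $Y':=\{z\in Y\mid\langle z,Hz\rangle=0\}$ is controlled.*

**Proof.** Let $z,\lambda$ be tame $C^2$ maps with $z\in Y'$ and $\lambda\in N_{Y'}(z)$. Select a tame function $c(\xi)>0$ so that $z(\xi)$ is the unique minimizer over $Y'$ of

$$\delta_\xi(\zeta):=\langle\lambda(\xi),\zeta-z(\xi)\rangle+c(\xi)\|\zeta-z(\xi)\|^2 .$$

For $\omega>0$, select a minimizer $z_\omega(\xi)$ of the coercive function $\delta_\xi(\zeta)+\omega\langle\zeta,H\zeta\rangle$ over $Y$, tamely in $(\xi,\omega)$.

The minimum value is at most zero. So $z_\omega(\xi)$ stays bounded as $\omega\to\infty$, and each cluster point lies in $Y'$ and satisfies $\delta_\xi\le0$. Hence $z_\omega\to z$ pointwise, and also $\lambda_\omega:=\lambda+2c(z_\omega-z)\to\lambda$.

By optimality, $\lambda_\omega+2\omega Hz_\omega\in N_Y(z_\omega)$. On any box where these maps are $C^2$, identity (6) gives

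$$\kappa_\xi(z_\omega,\lambda_\omega)=\kappa_\xi(z_\omega,\lambda_\omega+2\omega Hz_\omega)\in\Gamma_0 .$$

By Proposition 4, every open subset of the domain contains such a box on which the left side converges to $\kappa_\xi(z,\lambda)$. Since $\Gamma_0$ is closed, the claim follows. □

**Proposition 6.** *Suppose that (2) holds, and let $\mathcal P:=\mathcal C(\mathbb R^N_+\times\mathcal K)\cap\mathcal A$. There is a controlled cone $Y$ with $\mathcal P=\mathcal C(Y)\cap\mathcal A$ and the following property. For each quadratic polynomial $\psi$ with $\min_F\psi=0$, some symmetric $H$ satisfies*

$$\langle z,Hz\rangle\ge0\ \ (z\in Y),\qquad \hat\psi(\pi(Z))=\langle H,Z\rangle\ \ (Z\in\mathcal P).$$

**Proof.** We use facial reduction [4], starting from $Y=\mathbb R^N_+\times\mathcal K$. Suppose $\mathcal A$ misses the relative interior of $\mathcal C(Y)$. By [15, Theorem 11.2], there are $H'$ and $\beta$ with $\langle H',\cdot\rangle=\beta$ on $\mathcal A$ and $\langle H',\cdot\rangle>\beta$ on that relative interior. Since $\mathcal C(Y)$ is a cone that meets $\mathcal A$, we have $\beta=0$.

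Replace $Y$ by $\{z\in Y\mid\langle z,H'z\rangle=0\}$. This preserves $\mathcal P$, lowers $\dim\mathcal C(Y)$, and keeps $Y$ controlled by Propositions 3 and 5. After finitely many steps, $\mathcal A$ meets the relative interior of $\mathcal C(Y)$. The problem of minimizing $\hat\psi\circ\pi$ over $\mathcal P$ then has value zero and satisfies Slater's condition. Conic duality provides an optimal dual slack matrix, which is the required $H$. □

We can now state the obstruction.

**Proposition 7.** *Let $f$ be a nonnegative quartic form on $\mathbb R^M$ such that no nonzero quadratic form vanishes at all its real zeros. Let $\gamma:\Omega\to F$ be a polynomial map on an open ball $\Omega\subseteq\mathbb R^M$. Suppose that for each $a\in\Omega$ there is a quadratic polynomial $\psi_a$, nonnegative on $F$, with*

$$\psi_a(\gamma(\xi))=f(\xi-a)\qquad(\xi\in\Omega).$$

*If $F$ has a $\mathcal K$-representation, then $f$ is a finite sum of nonnegative quartic forms $f_\nu$ with the following property. For all $b\in\mathbb R^M$ and all linear maps $L:\mathbb R^m\to\mathbb R^M$, the cubic form $h\mapsto D^3f_\nu(b)[Lh,Lh,Lh]$ belongs to $\Gamma$.*

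**Proof.** Take $Y$ and $\mathcal P$ from Proposition 6. By (T1), there are finitely many tame maps $z_\nu:\Omega\to Y$ such that $\sum_\nu z_\nu z_\nu^T$ lies in $\mathcal P$ and is mapped by $\pi$ to $(\gamma,\gamma\gamma^T)$.

By (T1) and (T3), we may shrink $\Omega$ to a box on which two conditions hold for every $\nu$. First, $z_\nu$ is $C^4$. Second, there are tame $C^4$ maps $\lambda_\nu^i$ whose values at each $\xi$ lie in $N_Y(z_\nu(\xi))$ and form a basis of its linear span.

Fix $a$ in this box, and let $H$ correspond to $\psi_a$ in Proposition 6. The functions $K_\nu:=\langle z_\nu,Hz_\nu\rangle$ are nonnegative and sum to $f(\xi-a)$. Hence

$$K_\nu(a+h)=f_\nu(h)+o(\|h\|^4),$$

where the $f_\nu$ are nonnegative quartic forms with sum $f$.

Fix $\nu$, and drop it from $z_\nu$, $\lambda^i_\nu$ and $K_\nu$. Write

$$Hz=\lambda+\tau,\qquad\lambda=\sum_i\alpha_i\lambda^i,$$

where $\lambda$ is the orthogonal projection of $Hz$ onto the span of the $\lambda^i$. The maps $\alpha_i$ and $\tau$ are tame and $C^4$.

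If $f(\xi-a)=0$, then $K(\xi)=0$, so $z(\xi)$ minimizes $\langle\zeta,H\zeta\rangle$ over $Y$. Thus $Hz(\xi)\in N_Y(z(\xi))$ and $\tau(\xi)=0$. The zeros of $f$ form a cone, so $\tau(a)=0$, and $D\tau(a)[h]$ and $D^2\tau(a)[h,h]$ vanish at every zero $h$ of $f$. The hypothesis on $f$ then gives $D\tau(a)=0$ and $D^2\tau(a)=0$. Consequently, at the point $a+\varepsilon b$,

$$\tau=O(\varepsilon^3),\qquad D\tau=O(\varepsilon^2).\tag{7}$$

For small $\varepsilon>0$, compose all maps with $h\mapsto a+\varepsilon b+Lh$, defined near $0\in\mathbb R^m$. Choose a constant $T_0>\max_i|\alpha_i|$ on a neighborhood of $0$. There, $\lambda+TT_0\sum_i\lambda^i\in N_Y(z)$ for all $T\ge1$. Since $Y$ is controlled and $\kappa$ is linear in its second argument, $\kappa_0(z,\lambda)\in\Gamma$. By (6),

$$\kappa_0(z,\lambda)=-\kappa_0(z,\tau)=\langle\ddot\tau,\dot z\rangle-\langle\dot\tau,\ddot z\rangle .$$

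On the other hand, $\lambda$ is everywhere orthogonal to $\dot z$, so $\dot K=2\langle\tau,\dot z\rangle$. Differentiating twice more and using (7), we find

$$\kappa_0(z,\lambda)=\tfrac12\dddot K-3\langle\dot\tau,\ddot z\rangle-\langle\tau,\dddot z\rangle=\tfrac\varepsilon2D^3f_\nu(b)[Lh,Lh,Lh]+o(\varepsilon).$$

Divide by $\varepsilon/2$ and let $\varepsilon\to0$. □

## 5. A lower bound for tame cones

To use Proposition 7, we need quartics that have many parameters and that retain them in any decomposition into nonnegative summands. We build them from the circulant extremal copositive matrices of Hildebrand [12, Section 7.2]. The next proposition records the properties we need, with a proof for completeness. A *zero* of a copositive matrix $A$ is a nonzero $u\ge0$ with $\langle u,Au\rangle=0$. Every zero satisfies $Au\ge0$.

**Proposition 8.** *For each $R\ge5$, there is a copositive matrix $A\in\mathcal S^R$ such that:*

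*(i) if $A=A'+A''$ with $A'$ and $A''$ copositive, then $A'$ is a multiple of $A$;*

*(ii) the zeros of $A$ span $\mathbb R^R$, and every set of $R-2$ cyclically consecutive indices is the support of a zero;*

*(iii) the leading principal submatrix of order $R-4$ is positive definite.*

**Proof.** Put $\alpha:=\pi/R$ and

$$a_0:=2+4\cos\alpha\cos3\alpha,\qquad a_1:=-2(\cos\alpha+\cos3\alpha)=-\frac{\sin4\alpha}{\sin\alpha}<0 .$$

Let $A$ be the circulant matrix with entries $a_0,a_1,1$ at cyclic distances $0,1,2$ from the diagonal, and zeros elsewhere. Obtain $A^-$ by changing the signs of the entries $(1,R)$, $(2,R)$, $(1,R-1)$ and their transposes. Then

$$\langle y,Ay\rangle=\langle y,A^-y\rangle+4(a_1y_1y_R+y_2y_R+y_1y_{R-1}).\tag{8}$$

The vectors $(e^{\mathrm ij\theta})_{j=1}^R$, for odd multiples $\theta$ of $\alpha$, are a complete set of eigenvectors of $A^-$. Their eigenvalues are

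$$S(\theta):=4(\cos\theta-\cos\alpha)(\cos\theta-\cos3\alpha).$$

So $A^-\succeq0$, and its kernel corresponds to $\theta=\pm\alpha,\pm3\alpha$. The kernel thus consists of the vectors of values of binary cubic forms at the points $(\cos j\alpha,\sin j\alpha)$. A nonzero kernel vector has at most three zero entries, which proves (iii).

By (8) and cyclic symmetry, $\langle y,Ay\rangle\ge0$ on the boundary of $\mathbb R^R_+$. Every $y\ge0$ is a boundary point plus a nonnegative multiple of the all-ones vector $\mathbf 1$. Since $A\mathbf 1=S(0)\mathbf 1>0$, it follows that $A$ is copositive.

Let $u_j:=\sin j\alpha\,\sin(j+1)\alpha\,\sin(j+2)\alpha$. This vector is nonnegative with support $\{1,\dots,R-3\}$. Both $u$ and its cyclic shift $u'$, with support $\{2,\dots,R-2\}$, lie in the kernel of $A^-$. By (8), $u$ and $u+u'$ are zeros of $A$. Moreover $a_1u_1+u_2=0$, so

$$Au=(A-A^-)u=2u_1e_{R-1}.$$

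Cyclic shifts give zeros $u^1,\dots,u^R$ with $Au^i=2u_1e_i$. These form a basis, which proves (ii).

In (i), each $u^i$ is a zero of both $A'$ and $A''$. Hence $0\le A'u^i\le2u_1e_i$, so $A'u^i=2u_1\theta_ie_i$ for some $\theta_i$. Therefore $A'=\operatorname{Diag}(\theta)A$. Since $A'$ is symmetric and $a_1\ne0$, all the $\theta_i$ are equal. □

Fix $\rho\ge1$ and $n\ge3\rho+9$. Put $R:=\rho+4$ and $m:=n-2\rho-9\ge\rho$. For positive definite matrices $G=(G^1,\dots,G^\rho)$ of order $m+1$, define

$$g(v):=(\langle v,G^1v\rangle,\dots,\langle v,G^\rho v\rangle,0,0,0,0),\qquad\Psi(w,v):=(w_1^2,\dots,w_R^2)+g(v),$$

and

$$F_G:=\Big\{(w,v,y)\in\mathbb R^R\times\mathbb R^{m+1}\times\mathbb R^R\ \Big|\ \Psi(w,v)\le y,\ \ \sum_iy_i\le1\Big\}.$$

This is a compact convex subset of $\mathbb R^n$, defined by $\rho+5$ convex quadratic inequalities. With $A$ as in Proposition 8, let $f:=\langle\Psi,A\Psi\rangle$, a nonnegative quartic form in $(w,v)$.

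**Proposition 9.** *No nonzero quadratic form vanishes at all real zeros of $f$. Moreover, if $f=\sum_\nu f_\nu$ with nonnegative quartic forms $f_\nu$, then $f_\nu(0,v)=\theta_\nu f(0,v)$ for constants $\theta_\nu$ that sum to one.*

**Proof.** Square roots of vectors are taken entrywise. Each zero $u$ of $A$ gives a zero $(\sqrt u,0)$ of $f$. Call $I$ *good* if it consists of $R-2$ cyclically consecutive indices and contains $\{1,\dots,\rho\}$. Let $u$ be a zero with good support $I$. For any $v$ and large $T$, the vector $y^*:=Tu-g(v)$ is nonnegative with support $I$, and $f(\sqrt{y^*},v)=0$.

Suppose that

$$\sum_{i<j}b_{ij}w_iw_j+\sum_iw_il_i(v)+\Big(\sum_ic_iw_i^2+b(v)\Big)$$

vanishes on the zeros of $f$, where the $l_i$ are linear and $b$ is quadratic. The zero set is invariant under sign changes of the $w_i$. So each $b_{ij}w_iw_j$, each $w_il_i(v)$, and the term in parentheses vanish on it separately.

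Since $R\ge5$, any two indices lie in a common set of $R-2$ cyclically consecutive indices, so $b_{ij}=0$. Every index lies in a good set, so $l_i=0$. The zeros of $A$ span $\mathbb R^R$, so $c=0$, and then $b=0$. This proves the first claim.

For the second, average each $f_\nu$ over the sign changes of $w$. This changes neither their sum nor $f_\nu(0,v)$. For fixed $v$, the averaged form is a quadratic polynomial $P_\nu(y)$ in $y=(w_1^2,\dots,w_R^2)$, and it is nonnegative for $y\ge0$. Its quadratic part is $\langle y,A_\nu y\rangle$, where the $A_\nu$ are copositive, do not depend on $v$, and sum to $A$. By Proposition 8(i), $A_\nu=\theta_\nu A$ with $\sum_\nu\theta_\nu=1$.

Take $I$ and $y^*$ as above. On the subspace of vectors supported in $I$, the polynomial $P_\nu$ has a local minimum of value zero at $y^*$. So on this subspace,

$$P_\nu(y)=\theta_\nu\langle y-y^*,A(y-y^*)\rangle .$$

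Setting $y=0$ gives $f_\nu(0,v)=\theta_\nu\langle y^*,Ay^*\rangle$. Summing over $\nu$ shows that $\langle y^*,Ay^*\rangle=f(0,v)$. □

**Theorem 4.** *Let $\rho\ge1$ and $n\ge3\rho+9$. Let $\mathcal K\subseteq\mathbb R^d$ be a tame closed convex cone with*

$$d<\tfrac12\rho\,(n-3\rho-8).$$

*Then the set of $G$ for which $F_G$ has a $\mathcal K$-representation, with any $N$, is nowhere dense and has measure zero.*

**Proof.** Write $\xi=(w,v)$. The map $\gamma(\xi):=(\xi,\Psi(\xi))$ sends a small ball around the origin into $F_G$. For each $a$, define

$$\eta_a(\xi,y):=y-\Psi(\xi)+\Psi(\xi-a),\qquad\psi_a:=\langle\eta_a,A\eta_a\rangle .$$

The quadratic terms in $\eta_a$ cancel, so $\eta_a$ is affine. It is also entrywise nonnegative on $F_G$. Hence $\psi_a$ is a quadratic polynomial that is nonnegative on $F_G$, and $\psi_a(\gamma(\xi))=f(\xi-a)$.

Suppose that $F_G$ has a $\mathcal K$-representation. Apply Proposition 7 with $b=(0,(1,0))$ and $Lh=(0,(0,h))$. By Proposition 9, some $f_\nu(0,v)$ is a nonzero multiple of $f(0,v)$. It follows that the cubic part of $h\mapsto f(0,(1,h))$ belongs to $\Gamma$.

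For $j\le\rho$, write $g_j(1,h)=g_j(1,0)+2l_j(h)+g_j'(h)$, with $l_j$ linear and $g'_j$ quadratic. The cubic part is $4P_G$, where

$$P_G:=\sum_{i,j=1}^{\rho}A_{ij}\,l_i\,g_j' .$$

By (T4), it remains to show that the tame set $\{G\mid P_G\in\Gamma\}$ has empty interior.

Otherwise, since $m\ge\rho$, it has an interior point at which $l_1,\dots,l_\rho$ are linearly independent. Fix these forms and vary the $g'_j$. By Proposition 8(iii), the linear map $(g_j')\mapsto P_G$ is onto the space of cubic forms in the ideal $(l_1,\dots,l_\rho)$. So $\Gamma$ contains an open subset of that space, whose dimension is

$$\binom{m+2}3-\binom{m-\rho+2}3=\sum_{i=0}^{\rho-1}\binom{m-i+1}2\ \ge\ \sum_{i=0}^{\rho-1}\frac{(m+1)(m-2i)}2=\frac{(m+1)\rho(m-\rho+1)}2 .$$

Proposition 2 now gives $d\ge\frac12\rho(m-\rho+1)=\frac12\rho(n-3\rho-8)$, a contradiction. □

There are only countably many products of second-order and semidefinite cones. So almost every $F_G$ requires total dimension at least $\frac12\rho(n-3\rho-8)$ even when the product is chosen after seeing $G$. Combining the upper and lower bounds gives the results announced in the Introduction.

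**Corollary 1.** *The following hold, with absolute implied constants.*

*(i) For all $n,r\ge1$, we have $d(n,r)=\frac12nr+O(n+r^2)$.*

*(ii) If $r\to\infty$ and $r/n\to0$, then $d(n,r)\sim\frac12nr$ and $p(n,r)\sim\sqrt{nr}$. The cones of Theorems 2 and 3 both have dimension $(1+o(1))\,d(n,r)$.*

*(iii) For $r\ge6$ and $n\ge18$, we have $d(n,r)=\Theta(n\min\{n,r\})$ and $p(n,r)=\Theta(\sqrt{n\min\{n,r\}})$.*

**Proof.** Trivial constraints can be added to $F_G$, so Theorem 4 applies whenever $\rho\le r-5$. If $r\ge6$ and $n\ge3r-6$, taking $\rho=r-5$ gives

$$d(n,r)\ge\tfrac12(r-5)(n-3r+7).$$

In all other cases, $nr=O(n+r^2)$. Together with Theorem 2 and the inequality $2r\sqrt n\le n+r^2$, this proves (i).

Part (ii) follows from (i), Theorems 2 and 3, and $\binom{p(n,r)+1}2\ge d(n,r)$.

For the lower bounds in (iii), take $\rho=\min\{r-5,\lfloor n/6\rfloor\}$. Then $\rho\ge\min\{n,r\}/12$ and $n-3\rho-8\ge n/18$. The upper bounds come from Theorem 3 if $r\le n$, and from the cone $\mathcal S^{n+1}_+$ of [6, Corollary 2] if $r>n$. □

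## 6. Additional remarks

The lower bound fails without tameness. Scale $F$ into the unit ball, and scale the data of (1) into a cube. Let $F_t$, for $t\in[0,1]$, be the regions whose data lie along a continuous curve that fills this cube. Let $\mathcal K\subseteq\mathbb R^{n+3}$ be the convex cone generated by the compact set

$$\{(1,\ t,\ x,\ t^2+\|x\|^2)\mid t\in[0,1],\ x\in F_t,\ \|x\|\le1\}.$$

Fix $t_0$ with $F_{t_0}=F$. On the slice of points $(1,t_0,x,\sigma)\in\mathcal K$, the polynomial $\sigma-t_0^2-\|x\|^2$ is nonnegative. By strict convexity, it vanishes exactly at the generators. Theorem 1 therefore shows that this one cone represents every bounded region (1).

Omitting $t$ from this construction gives a semialgebraic cone in $\mathbb R^{n+2}$ for each single region. So it also matters that the cone is fixed in advance, or drawn from a countable list.

Two questions remain open. First, our leading constants are sharp only when $r\to\infty$ and $r=o(n)$. For $r\ge n$, Theorem 4 and [6] place $d(n,r)$ between $(\frac1{24}-o(1))n^2$ and $(\frac12+o(1))n^2$. In particular, we do not know whether the order $n+1$ can be improved by a constant factor in that range. Second, the hard regions are generic, and we have no explicit sequence of them.
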